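# A short proof of global convergence of a class of smoothing Newton-type methods for solvable monotone second-order cone complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dong and Tang introduced smoothing Newton-type methods for the second-order cone complementarity problem (SOCCP), built on a regularized Chen-Harker-Kanzow-Smale (CHKS) function with an exponent $t\in(0,1/2]$. For a solvable SOCCP with a monotone, continuously differentiable map, they proved that (i) the iterates are bounded; (ii) the merit values tend to zero; (iii) all accumulation points give solutions. We give a short, self-contained proof. One Lipschitz inequality for the smoothed absolute value yields both the invertibility of the Jacobian and the bound on the iterates. If $t<1/2$, the same estimate shows that the whole sequence converges to the least-norm solution. We also show that the semismoothness hypothesis of their local convergence theorem is never satisfied, so that theorem holds vacuously.

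**Keywords:** second-order cone complementarity problem; smoothing Newton-type method; nonexpansive map; global convergence; least-norm solution

**Mathematics Subject Classification:** 65K05, 90C33

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The second-order cone complementarity problem (SOCCP) asks for a pair $(x,y)$ with

$$x\in\mathcal K,\quad y\in\mathcal K,\quad \langle x,y\rangle=0,\quad y=F(x).\tag{1.1}$$

Here $\mathcal K=\mathcal K^{n_1}\times\cdots\times\mathcal K^{n_r}\subset\mathbb R^n$ and $\mathcal K^m:=\{(u_1,\bar u)\in\mathbb R\times\mathbb R^{m-1}:u_1\ge\|\bar u\|\}$. We call $F$ monotone if $\langle u-v,F(u)-F(v)\rangle\ge0$ for all $u,v$.

Convergence theorems for smoothing methods often assume a nonempty and bounded solution set (e.g., [5, 9]). For monotone problems, several methods need only the existence of a solution. On the nonnegative orthant, such results are due to Sun [14], for Lipschitz maps, and to Huang [7]. On symmetric cones they are due to Huang, Hu and Han [8]; see also [15]. Following [8], Dong and Tang [3] proposed the methods recalled in Algorithm 4.1. When $F$ is monotone and (1.1) is solvable, their main result [3, Theorems 5.1–5.3] states that

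(i) the iterates form a bounded sequence;

(ii) the merit function tends to zero along this sequence;

(iii) every accumulation point gives a solution of (1.1).

The main difficulty is (i). The proof in [3] imports a description of the level sets of the CHKS function from [8, Lemma 4.1]. It then uses rescaled residuals to build auxiliary sequences inside the cone, expands their inner product, applies monotonicity at two different pairs of points, and reaches a contradiction at infinity. For the invertibility of the Jacobian it refers to a separate argument in [9].

We replace these steps by one observation. In the variables $s=x+y$ and $d=x-y$, complementarity reads $s=|d|$, and monotonicity says that $d$ is a nonexpansive function of $s$ on the graph of $F$. The smoothed absolute value is also nonexpansive, and the regularization gives $s$ a larger coefficient than $d$. Invertibility and boundedness then follow from the triangle and Cauchy–Schwarz inequalities.

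This proves (i)–(iii) for the same algorithm under the same hypotheses. For $t<1/2$ it also identifies the limit of the iterates (Corollary 5.1). The remaining convergence statement of [3] is a local rate under a semismoothness hypothesis. Proposition 5.1 shows that this hypothesis cannot hold, and we claim no rate.

The tools are classical, and we prove what we need of them. The change of variables is Minty's [11]. Lemma 2.1 uses the spectral weighting argument of Hoffman and Wielandt [6] and Kittaneh [10]; for Lipschitz properties of second-order cone functions, see [2]. Lemma 5.1 and Corollary 5.1 follow the pattern of Browder's approximation of nonexpansive maps by contractions [1]. The line search arguments are the standard ones of [3, 12], and the comparison of the residuals with $\mu^t$ is taken from [3].

Section 2 proves the Lipschitz inequality, and Section 3 applies it to the Jacobian. Section 4 recalls the algorithm, Section 5 proves convergence, and Section 6 concludes.

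All norms and inner products are Euclidean. We write $z=(\mu,x,y)$, $s=x+y$ and $d=x-y$. Indices carry over, so that, for example, $s^*=x^*+y^*$.

## 2. Euclidean Jordan algebras

Consider first one block $u=(u_1,\bar u)$. Its spectral decomposition is $u=\lambda_1c_1+\lambda_2c_2$, where

$$\lambda_{1,2}=u_1\mp\|\bar u\|,\qquad c_{1,2}=\tfrac12(1,\mp\omega),$$

and $\omega$ is a unit vector with $\bar u=\|\bar u\|\omega$. A one-dimensional block has the single term $u=u\cdot1$.

Let $\mathbf e\in\mathbb R^n$ equal $(1,0,\dots,0)$ on every block, so that $\|\mathbf e\|^2=r$. Collecting the blocks, we write any $u\in\mathbb R^n$ as $u=\sum_i\lambda_ic_i$, where the $c_i$ are nonzero, pairwise orthogonal vectors of $\mathcal K$ with sum $\mathbf e$. By the Cauchy–Schwarz inequality, $\langle p,q\rangle\ge0$ for all $p,q\in\mathcal K$.

The vectors $u^2$, $|u|$ and, for $u\in\mathcal K$, $\sqrt u$ are obtained by applying the corresponding scalar function to the $\lambda_i$. For $\mu\ge0$, the smoothed absolute value is

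$$\psi(\mu,u):=\sqrt{u^2+4\mu\mathbf e}=\sum_i\sqrt{\lambda_i^2+4\mu}\;c_i .$$

Thus $\psi(0,u)=|u|$. The map $\psi$ is smooth for $\mu>0$, because on each block

$$u^2=(\|u\|^2,2u_1\bar u),\qquad \sqrt v=\frac{(v_1+D,\ \bar v)}{\sqrt{2(v_1+D)}}\quad\text{for } v_1>\|\bar v\|,\ \ D:=\sqrt{v_1^2-\|\bar v\|^2}.$$

**Lemma 2.1.** *For all $u,v\in\mathbb R^n$ and $\mu,\nu\ge0$,*

$$\|\psi(\mu,u)-\psi(\nu,v)\|\le\|u-v\|+2\sqrt r\,|\sqrt\mu-\sqrt\nu|.$$

*Proof.* Decompose $u=\sum_i\lambda_ic_i$ and $v=\sum_j\lambda_j'c_j'$. The weights $w_{ij}:=\langle c_i,c_j'\rangle$ are nonnegative, with row sums $\|c_i\|^2$, column sums $\|c_j'\|^2$ and total $r$. Hence, for all real $a_i,b_j$,

$$\Big\|\sum_ia_ic_i-\sum_jb_jc_j'\Big\|^2=\sum_{i,j}w_{ij}(a_i-b_j)^2 .$$

The triangle inequality in the plane gives

$$\Big(\sqrt{\lambda_i^2+4\mu}-\sqrt{\lambda_j'^2+4\nu}\Big)^2\le(\lambda_i-\lambda_j')^2+4(\sqrt\mu-\sqrt\nu)^2 .$$

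Summing with the weights $w_{ij}$, we get $\|\psi(\mu,u)-\psi(\nu,v)\|^2\le\|u-v\|^2+4r(\sqrt\mu-\sqrt\nu)^2$. □

The next fact is well known [4, Proposition 4.1].

**Lemma 2.2.** *We have $x,y\in\mathcal K$ and $\langle x,y\rangle=0$ if and only if $s=|d|$.*

*Proof.* By the spectral decomposition of $d$, the vectors $p:=(|d|+d)/2$ and $q:=(|d|-d)/2$ are orthogonal and lie in $\mathcal K$. Moreover, $x-p=y-q=(s-|d|)/2$. So $s=|d|$ gives $(x,y)=(p,q)$. Conversely, if $x,y\in\mathcal K$ are orthogonal, then $\|x-p\|^2=\langle x-p,y-q\rangle=-\langle x,q\rangle-\langle p,y\rangle\le0$. □

## 3. Reformulation of the SOCCP

Fix $t\in(0,1/2]$. For $\mu\ge0$, the regularized CHKS function of [3] is

$$\phi_t(z):=(1+\mu^t)(x+y)-\sqrt{(1-\mu^t)^2(x-y)^2+4\mu\mathbf e}.$$

With $\theta:=|1-\mu^t|$ and $\kappa:=2\min\{1,\mu^t\}$, it becomes

$$\phi_t(z)=(\kappa+\theta)s-\psi(\mu,\theta d).\tag{3.1}$$

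As in [3], the parameter $\mu$ is controlled by a scalar function $h$.

**Assumption 3.1.** The function $h:\mathbb R\to\mathbb R$ has these properties:

(a) it is continuously differentiable, and $h'(\mu)>0$ for $\mu>0$;

(b) it has no zero other than $0$;

(c) $0<h(\mu)/h'(\mu)\le\mu$ for $\mu>0$;

(d) $h(\mu)\ge\mu$ for $\mu\ge0$;

(e) $h'(\mu)\le\eta_1h(\mu)+\eta_2$ for $\mu\ge0$, with constants $\eta_1,\eta_2\ge0$.

Put

$$H_t(z):=\big(h(\mu),\ y-F(x),\ \phi_t(z)\big).$$

This map is continuous for $\mu\ge0$ and continuously differentiable for $\mu>0$. If $H_t(z)=0$, then $\mu=0$, and $(x,y)$ solves (1.1) by Lemma 2.2.

We use monotonicity only through the implication

$$\langle a,b\rangle\ge0\quad\Longrightarrow\quad\|a-b\|\le\|a+b\|.\tag{3.2}$$

**Theorem 3.1.** *For monotone $F$, the Jacobian $H_t'(z)$ is invertible whenever $\mu>0$.*

*Proof.* Let $(\nu,a,b)$ lie in its kernel. The first two rows give $\nu=0$ and $b=F'(x)a$, so $\langle a,b\rangle\ge0$ by monotonicity. By Lemma 2.1, the derivative of $\psi(\mu,\cdot)$ has operator norm at most one. The third row, (3.1) and (3.2) therefore give

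$$(\kappa+\theta)\|a+b\|\le\theta\|a-b\|\le\theta\|a+b\|.$$

Since $\kappa>0$, we get $a+b=0$, and then $a-b=0$ by (3.2). □

## 4. Class of smoothing Newton-type methods

The merit function is $f_t(z):=\|H_t(z)\|^2$.

**Algorithm 4.1** (Dong and Tang [3]).

**Step 0:** Take $h,\eta_1,\eta_2$ as in Assumption 3.1 and any $z^0$ with $\mu_0>0$. Take $\delta,\sigma,\gamma\in(0,1)$ with $\gamma\le\mu_0$ and $\tau:=1-\gamma(\eta_1+\eta_2)>0$. Put $k:=0$.

**Step 1:** Stop if $H_t(z^k)=0$. Otherwise put $\zeta_k:=\gamma\min\{1,f_t(z^k)\}$.

**Step 2:** Obtain $\Delta z^k=(\Delta\mu_k,\Delta x^k,\Delta y^k)$ from

$$H_t'(z^k)\Delta z^k=-H_t(z^k)+\big(\zeta_kh'(\mu_k),0,0\big).\tag{4.1}$$

**Step 3:** Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with

$$f_t(z^k+\alpha\Delta z^k)\le(1-\sigma\alpha^2)f_t(z^k).\tag{4.2}$$

**Step 4:** Put $z^{k+1}:=z^k+\alpha_k\Delta z^k$, increase $k$ by one and return to Step 1.

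**Theorem 4.1.** *For monotone $F$, Algorithm 4.1 produces an infinite sequence along which $f_t$ decreases, and for every $k$,*

$$\mu_k\ge\zeta_k>0,\qquad f_t'(z^k)\Delta z^k\le-2\tau f_t(z^k).\tag{4.3}$$

*Proof.* Suppose that $\mu_k>0$ and $\mu_k\ge\zeta_k$, as is the case for $k=0$. By (d), $f_t(z^k)>0$, so $\zeta_k>0$. By Theorem 3.1, $\Delta z^k$ exists. The first row of (4.1) and (c) give

$$\mu_k+\alpha\Delta\mu_k\ge(1-\alpha)\mu_k+\alpha\zeta_k\ge\zeta_k>0\qquad(0\le\alpha\le1).\tag{4.4}$$

Since $\zeta_k\le\gamma$, $\zeta_k\le\gamma\sqrt{f_t(z^k)}$ and $0<h(\mu_k)\le\sqrt{f_t(z^k)}$, condition (e) gives

$$f_t'(z^k)\Delta z^k=-2f_t(z^k)+2\zeta_kh(\mu_k)h'(\mu_k)\le-2\tau f_t(z^k)<0 .$$

So (4.2) holds for all small $\alpha>0$. Hence $z^{k+1}$ exists and $f_t(z^{k+1})<f_t(z^k)$. Finally, (4.4) gives $\mu_{k+1}\ge\zeta_k\ge\zeta_{k+1}$, which completes the induction. □

## 5. Convergence analysis

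The following estimate holds at every point with $\mu>0$, whether or not it is an iterate.

**Lemma 5.1.** *Let $F$ be monotone and let $(x^*,y^*)$ solve (1.1). For any $z$ with $\mu>0$, put $\rho:=\|y-F(x)\|$ and $E:=\|\phi_t(z)\|+2\theta\rho+2\sqrt{r\mu}$. Then*

$$\|d-d^*\|\le\|s-s^*\|+2\rho,\tag{5.1}$$

$$\kappa\langle s,s-s^*\rangle\le E\,\|s-s^*\|.\tag{5.2}$$

*Proof.* Monotonicity and (3.2) give $\|x-F(x)-d^*\|\le\|x+F(x)-s^*\|$. Replacing $F(x)$ by $y$ changes each side by at most $\rho$, which proves (5.1).

By Lemma 2.2, $\theta s^*=\psi(0,\theta d^*)$. Combining this with (3.1), we obtain

$$\kappa s+\theta(s-s^*)=\phi_t(z)+\psi(\mu,\theta d)-\psi(0,\theta d^*).$$

By Lemma 2.1 and (5.1), the right side has norm at most $E+\theta\|s-s^*\|$. Take the inner product with $s-s^*$ and cancel $\theta\|s-s^*\|^2$ to get (5.2). □

From now on, $\{z^k\}$ is the sequence produced by Algorithm 4.1.

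**Theorem 5.1.** *If $F$ is monotone and (1.1) is solvable, then $\{z^k\}$ is bounded.*

*Proof.* Put $C:=\max\{1,f_t(z^0)\}/\gamma$. By (d) and Theorem 4.1,

$$\mu_k^2\le f_t(z^k)\le C\zeta_k\le C\mu_k .$$

Thus $\mu_k\le C$, so $\theta_k$ and $\mu_k^t/\kappa_k$ are bounded. Also, $\|\phi_t(z^k)\|$ and $\rho_k$ are at most $\sqrt{C\mu_k}$. Hence $E_k/\kappa_k\le M\mu_k^{1/2-t}$ for a constant $M$. For any solution $(x^*,y^*)$, inequality (5.2) now gives

$$\langle s^k,s^k-s^*\rangle\le M\mu_k^{1/2-t}\,\|s^k-s^*\|.\tag{5.3}$$

The left side is at least $\|s^k-s^*\|^2-\|s^*\|\,\|s^k-s^*\|$. Since $t\le1/2$, it follows that

$$\|s^k-s^*\|\le\|s^*\|+MC^{1/2-t}.$$

So $\{s^k\}$ is bounded, and by (5.1) so is $\{d^k\}$. □

**Theorem 5.2.** *If $F$ is monotone and (1.1) is solvable, then $f_t(z^k)\to0$.*

*Proof.* Otherwise $f_t(z^k)$ decreases to some $f^*>0$, and (4.2) forces $\alpha_k\to0$. By Theorem 5.1, a subsequence converges to a point $\hat z$, and $\hat\mu\ge\gamma\min\{1,f^*\}>0$ by (4.3). By Theorem 3.1 and (4.1), $\Delta z^k$ converges along this subsequence to some $\Delta\hat z$.

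For large $k$, the step $\alpha_k/\delta$ was rejected in Step 3. The mean value theorem gives $\xi_k\in(0,\alpha_k/\delta)$ with

$$f_t'(z^k+\xi_k\Delta z^k)\Delta z^k>-\sigma(\alpha_k/\delta)f_t(z^k).$$

In the limit, $f_t'(\hat z)\Delta\hat z\ge0$. But (4.3) gives $f_t'(\hat z)\Delta\hat z\le-2\tau f^*<0$. □

**Theorem 5.3.** *If $F$ is monotone and (1.1) is solvable, then every accumulation point $\hat z$ of $\{z^k\}$ satisfies $f_t(\hat z)=0$. In particular, $\hat\mu=0$ and $(\hat x,\hat y)$ solves (1.1).*

*Proof.* Combine Theorem 5.2 with the continuity of $H_t$ on $\{\mu\ge0\}$. □

This completes the proof of (i)–(iii). For $t<1/2$, inequality (5.3) gives more.

**Corollary 5.1.** *Let $F$ be monotone, let (1.1) be solvable and let $t<1/2$. Then $(x^k,y^k)$ converges to the unique solution of (1.1) that minimizes $\|x\|^2+\|y\|^2$.*

*Proof.* Let $\hat z$ be an accumulation point and $(x^*,y^*)$ any solution. Since $\mu_k\to0$, (5.3) gives $\langle\hat s,\hat s-s^*\rangle\le0$, that is,

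$$\|\hat s\|^2+\|s^*-\hat s\|^2\le\|s^*\|^2 .$$

On the solution set, $\|s\|^2=\|x\|^2+\|y\|^2$, and $s$ determines $d$ by monotonicity and (3.2). So $(\hat x,\hat y)$ is the unique solution of least norm. The bounded sequence $\{z^k\}$ thus has only one accumulation point. □

It remains to discuss [3, Theorem 5.4]. That theorem asserts superlinear convergence to an accumulation point $z^*$ at which $H_t$ (written $H$ there) is semismooth with nonsingular generalized Jacobians. It asserts quadratic convergence if $H_t$ is also strongly semismooth there. A semismooth map is by definition locally Lipschitz [13], and $H_t$ never has this property at a zero.

**Proposition 5.1.** *Let $t\in(0,1/2]$ and $H_t(z^*)=0$. Then $\|H_t(\mu,x^*,y^*)\|/\mu\to\infty$ as $\mu\downarrow0$. In particular, $H_t$ is not semismooth at $z^*$.*

*Proof.* We have $\mu^*=0$. Write $d^*=\sum_i\lambda_ic_i$. Then $s^*=\sum_i|\lambda_i|c_i$, and so

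$$\phi_t(\mu,x^*,y^*)=\sum_i\Big[(1+\mu^t)|\lambda_i|-\sqrt{(1-\mu^t)^2\lambda_i^2+4\mu}\Big]c_i .$$

The bracket equals $-2\sqrt\mu$ if $\lambda_i=0$, and $2|\lambda_i|\mu^t+O(\mu)$ otherwise. In both cases its absolute value divided by $\mu$ tends to infinity. The claim follows because the $c_i$ are nonzero and orthogonal. □

**Remark 5.1.** By Theorem 5.3 and Proposition 5.1, no accumulation point satisfies the hypotheses of [3, Theorem 5.4]. That theorem is therefore true as stated, but vacuous, and it supplies no convergence rate for Algorithm 4.1.

## 6. Concluding remarks

For solvable monotone SOCCPs, the global convergence of Algorithm 4.1 rests on the form (3.1) of the smoothing function. Since $\psi(\mu,\cdot)$ is nonexpansive and $F$ is monotone, the term $\theta s$ absorbs the variation of $\psi(\mu,\theta d)$. The remaining term $\kappa s$ makes the Jacobian invertible and bounds the iterates.

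This also explains the range of $t$. The coefficient $\kappa$ has order $\mu^t$, while the residuals and the smoothing error are $O(\sqrt\mu)$ along the iterates. The ratio of these errors to $\kappa$ stays bounded for $t\le1/2$, which gives boundedness. It tends to zero for $t<1/2$, which selects the least-norm solution. We have not decided whether the whole sequence converges when $t=1/2$.
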